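# Exact Proximity Operator of a Sum of Order-Based Functions in $O(N\log N)$ Rounds; Application to the Minimum-Norm Base

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how many calls to individual proximity operators are needed to obtain the proximity operator of a sum exactly. We consider convex functions on $\mathbb R^N$ that are linear, or infinite, once the signs of the coordinates and the order of their magnitudes are fixed. They include anisotropic total variation, isotonic constraints and all Lovász extensions of submodular functions. For any number of such functions, $O(N\log N)$ rounds suffice, where a round is one exact call per function. The bound depends neither on the data nor on the function values. It is attained in expectation by a randomized algorithm with polynomial arithmetic overhead. Conversely, sums of two Lovász extensions require $\Omega(N)$ rounds in the worst case. As an application, the minimum-norm base of a submodular function is computed with $O(N^2\log N)$ evaluations, a factor $N$ below the best previous data-independent bound known to us.**

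***Index Terms*—Proximity operator, splitting, oracle complexity, submodular function, total variation, cutting planes.**

## I. Introduction

Splitting and its cost – Let $\Gamma_0(\mathbb R^N)$ be the class of proper, lower semicontinuous, convex functions on $\mathbb R^N$. Given $g_1,\dots,g_R$ in this class and $y\in\mathbb R^N$, we look for

$$x^\star=\operatorname{prox}_{g}(y)=\operatorname*{argmin}_{x}\ \tfrac12\|x-y\|^2+g(x),\qquad g=\sum_{r=1}^R g_r, \tag{1}$$

when only the operators $\operatorname{prox}_{g_r}$ are available. Sometimes one call to each is enough. Pustelnik and Condat [1] proved that $\operatorname{prox}_{g+h}=\operatorname{prox}_h\circ\operatorname{prox}_g$ when $g$ is a sum of support functions of differences along the edges of a graph and $h$ applies the same penalty at every vertex. Yu [2] gave general sufficient conditions for this identity. For arbitrary convex functions, no universal formula built from compositions and linear combinations exists [3].

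The motivation in [1] is that algorithms slow down as an objective is split into more terms. The identity there does not cover a sum of two graph functions, such as the horizontal and vertical variations of an image. This leaves two questions. How many calls does such a sum cost? Does the cost keep growing with $R$?

Approximate solutions – When the $g_r$ are Lovász extensions of submodular functions, (1) is the proximal form of decomposable submodular minimization [4]. Projection methods converge linearly [5], and accelerated coordinate descent reaches relative accuracy $\varepsilon$ with $O(NR\log(1/\varepsilon))$ calls [6]. For integer data the result can be rounded, but the number of calls then depends on the size of the integers.

Exact solutions – A single submodular minimization yields one level set of $x^\star$. Jiang [7] showed that it takes $O(N\log N)$ subgradients if exponential time is allowed. Ene and Nguyen [8] recently obtained this count in strongly polynomial time.

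The whole vector $x^\star$ is equivalent to Fujishige's minimum-norm base [9]. His decomposition algorithm computes it through a sequence of minimizations whose length can be of order $N$. Together with [7] or [8], this gives $O(N^2\log N)$ subgradients, or $O(N^3\log N)$ function values. This is the best data-independent bound that we know. Parametric combinatorial algorithms such as [10] have larger bounds.

On the other side, $\Omega(N)$ subgradients are necessary [11]. That bound does not apply to proximal calls, each of which solves a complete minimization problem.

Contribution – We determine the worst-case cost of (1), up to a factor $\log N$, on a class containing the graph functions of [1] and all Lovász extensions. Two terms already require $\Omega(N)$ rounds of calls, and any number of terms can be handled in $O(N\log N)$ rounds. Measured in rounds, almost all of the loss therefore occurs at the first split.

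The upper bound rests on the mechanism behind [1] and [2]: a subgradient remains a subgradient when the signal is transformed without reversing its order. We use this freedom to replace $x^\star$ by its vector of signed ranks, which has small integer entries whatever the data.

Section II states the results and Section III gives examples. Section IV presents the algorithm and its application to the minimum-norm base. The two theorems are proved in Appendices V and VI.

## II. New Results

Let $N\ge2$ and $\Omega=\{1,\dots,N\}$, and let $(e_i)_{i\in\Omega}$ be the canonical basis. Consider the $N^2$ vectors

$$\mathcal A=\{e_i: i\in\Omega\}\cup\{e_i+e_j,\ e_i-e_j: i<j\}.$$

The *cell* of $x$ is the set of all $x'$ such that $\operatorname{sign}\langle a,x'\rangle=\operatorname{sign}\langle a,x\rangle$ for every $a\in\mathcal A$, with $\operatorname{sign}0=0$. Equivalently, $x'$ has the same signs as $x$ and the same order of magnitudes, ties included. Cells are relatively open convex cones.

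We write $C(x)$ for the closure of the cell of $x$. Thus $x'\in C(x)$ if and only if every nonzero $\langle a,x'\rangle$, $a\in\mathcal A$, has the sign of $\langle a,x\rangle$.

**Assumption II.1** *Each $g_r\in\Gamma_0(\mathbb R^N)$ is order-based: on every cell, it is either the restriction of a linear function or identically $+\infty$.*

An algorithm knows $N$, $R$ and $y$, and computes with exact real numbers. In one *round*, it chooses $v_1,\dots,v_R$ in the light of earlier answers and receives $\operatorname{prox}_{g_r}(v_r)$ for every $r$. It has no other access to the functions. Allowing step sizes would change nothing, because order-based functions satisfy $\operatorname{prox}_{\gamma g_r}(v)=\gamma\operatorname{prox}_{g_r}(v/\gamma)$.

**Theorem II.2** *Under Assumption II.1, the following hold for every $R\geq1$ and $y\in\mathbb R^N$.*

*(i) A deterministic algorithm computes $\operatorname{prox}_{g_1+\dots+g_R}(y)$ exactly in at most $N(210+130\ln N)$ rounds.*

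*(ii) A randomized algorithm, whose output is always exact, uses $O(N\log N)$ rounds in expectation. The expected number of its other arithmetic operations is polynomial in $N$ and $R$.*

For a submodular $F\colon2^\Omega\to\mathbb R$ with $F(\emptyset)=0$, the *base polytope* is

$$B(F)=\Big\{s\in\mathbb R^N:\ \sum_{i\in S}s_i\le F(S)\ \text{for all }S,\ \ \sum_{i\in\Omega}s_i=F(\Omega)\Big\}.$$

The *Lovász extension* of $F$ is the support function of $B(F)$. It is linear on each set of vectors whose coordinates are in a given order [12], so it is order-based.

**Theorem II.3** *Let $p\ge1$, and let $m$ be the least even integer such that $\binom{m}{m/2}\ge6p$. Consider a possibly randomized algorithm that uses at most $t$ rounds and may call each operator $p$ times per round. Suppose that, for every pair of Lovász extensions $g_1,g_2$ of submodular functions, it returns $\operatorname{prox}_{g_1+g_2}(0)$ with probability at least $2/3$. Then*

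$$t\ge\tfrac1{10}\lfloor N/m\rfloor .$$

For $p=1$ we have $m=4$, so Theorem II.2 is optimal up to a factor $O(\log N)$ for every $R\ge2$. Even with polynomially many parallel calls per round, $\Omega(N/\log N)$ rounds are needed.

These results concern the number of calls. The work between rounds is heavy, and we claim no practical advantage over graph cuts. The lower bound uses general submodular functions and is not asserted for graph functions. The logarithmic gap remains open.

## III. Interest in Signal/Image Processing

**Example III.1** *The edge penalties of [1] are sums of terms $\sigma_{C_{i,j}}(x_j-x_i)$, where $\sigma_{C_{i,j}}$ is the support function of a nonempty closed interval, possibly unbounded. They are order-based, and include weighted anisotropic total variation and isotonic constraints on any graph.*

A sum of such penalties has the same form. Let $h(x)=\sum_ih_0(x_i)$ with $h_0\in\Gamma_0(\mathbb R)$. By Theorem II.2 and [1, Proposition II.2], $\operatorname{prox}_{g_1+\dots+g_R+h}(y)$ is obtained exactly from $O(N\log N)$ rounds and one call to $\operatorname{prox}_h$.

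**Example III.2** *Weighted $\ell_1$ norms, sorted $\ell_1$ norms, sign constraints, group penalties $\max_{i\in G}|x_i|$ and hyperedge penalties $\max_{i\in G}x_i-\min_{i\in G}x_i$ are order-based. They may be combined with one another and with Example III.1, and the groups may overlap.*

**Example III.3** *In depth estimation with $Q$ ordered labels and a penalty proportional to label differences [13], the lifted variable is $(\theta^{(1)},\dots,\theta^{(Q-1)})$. Its regularizer is a sum of three order-based functions: the variation along rows, the variation along columns, and the constraint $\theta^{(1)}\ge\dots\ge\theta^{(Q-1)}$. Each round then consists of independent 1-D problems.*

The minimal-partition model used in the experiments of [1] applies isotropic total variation to the differences $\theta^{(q-1)}-\theta^{(q)}$. It does not satisfy Assumption II.1.

## IV. Algorithm and Application to the Minimum-Norm Base

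### A. Rank Formulation

We begin with the stability of subgradients that underlies [1], [2].

**Lemma IV.1** *An order-based function $g\in\Gamma_0(\mathbb R^N)$ is positively homogeneous, with $g(0)=0$. If $u\in\partial g(x)$, then $\langle u,\cdot\rangle\le g$, with equality on $C(x)$. In particular, $u\in\partial g(x')$ for every $x'\in C(x)$.*

*Proof.* A closed proper convex function is continuous along any segment issued from a point of its domain. So if $g$ is linear on a cell, it equals the same linear function on the closure. This gives $g(0)=0$ and positive homogeneity.

The subgradient inequality at $0$ and $2x$ gives $\langle u,x\rangle=g(x)$, and hence $\langle u,\cdot\rangle\le g$. On $C(x)$, the function $g-\langle u,\cdot\rangle$ is linear and nonnegative. It vanishes at the relative interior point $x$, so it vanishes throughout. ∎

In particular, the sum $g$ in (1) is proper and order-based. Define the *signed rank vector* $w^\star$ of $x^\star$ by

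$$w^\star_i=\operatorname{sign}(x^\star_i)\Big(2\,\#\{j:|x^\star_j|<|x^\star_i|\}+\#\{j:|x^\star_j|=|x^\star_i|\}\Big). \tag{2}$$

It is an integer vector in the cell of $x^\star$, with $\|w^\star\|_\infty\le2N-1$. Let

$$Z=\big\{v:\ \langle b,v\rangle\le\|b\|_1(2N-\|b\|_1)\ \text{ for all } b\in\{-1,0,1\}^N\big\}. \tag{3}$$

This polytope is a signed permutahedron. It contains $0$ and is invariant under signed permutations. If $v\notin Z$, a violated inequality is found by sorting the magnitudes of $v$.

**Lemma IV.2** *Let $f=g-\langle y,\cdot\rangle$. Then $w^\star\in Z$ and*

$$(\forall v\in Z)\qquad f(v)-f(w^\star)\ \ge\ \langle x^\star,w^\star-v\rangle\ \ge\ 0. \tag{4}$$

*Proof.* The $k$ largest of the numbers $1,3,\dots,2N-1$ sum to $k(2N-k)$. Thus $Z$ contains all signed permutations of $(1,3,\dots,2N-1)$. The vector $w^\star$ is obtained from one of them by averaging magnitudes over each tie class of $x^\star$ and averaging over signs on the zero class. Hence $w^\star\in Z$.

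For $\tau>0$, let $b^\tau_i=\operatorname{sign}(x_i^\star)$ if $|x^\star_i|\ge\tau$, and $b_i^\tau=0$ otherwise. The inequality of (3) indexed by $b^\tau$ is tight at $w^\star$. Since $x^\star=\int_0^\infty b^\tau d\tau$, the second inequality of (4) follows.

Finally, $y-x^\star\in\partial g(x^\star)$, so Lemma IV.1 gives $-x^\star\in\partial f(w^\star)$. This is the first inequality. ∎

All level sets of $x^\star$ are thus encoded in one small integer minimizer of one convex problem. Lemma IV.2 is a signed, dual counterpart of the fact that the most uniform base minimizes the sum of pairwise differences; see Frank and Murota [14] for integer bases.

### B. Algorithmic Strategy

We locate $w^\star$ by cutting planes. As in [7], [8], we keep the same localization body when the dimension drops. We query only at a distance from the boundaries of the cells. Every cut then misses $w^\star$ by a margin independent of the function values, and no lattice computation is needed. Set

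$$\eta=2^{-14}N^{-4},\qquad \delta=\eta/N .$$

The algorithm maintains an affine subspace $A$ of dimension $d$ and a polytope $K\subset A$ such that

$$w^\star\in A,\qquad \{v\in A:\|v-w^\star\|\le\delta\}\subset K. \tag{5}$$

Let $P$ be the orthogonal projector onto the linear space parallel to $A$. An integer vector $a$ is *free* if $Pa\ne0$. Its *width* is $\max_K\langle a,\cdot\rangle-\min_K\langle a,\cdot\rangle$.

A free vector is declared *narrow* or *wide*, in any way such that narrow vectors have width less than $1/2$ and wide vectors have width at least $1/4$. If $a$ is narrow, then $\langle a,w^\star\rangle$ is the integer $j$ nearest to $\langle a,v\rangle$, for any $v\in K$. The operation $\mathrm{Fix}(a)$ intersects both $A$ and $K$ with the hyperplane $\langle a,\cdot\rangle=j$.

A point $w\in K$ is *good* if it satisfies two conditions:

- **(G1)** Every closed half-space of $A$ containing $w$ contains at least $1/5$ of the volume of $K$.
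- **(G2)** $|\langle a,w\rangle|>2\eta$ for every free $a\in\mathcal A$.

When $d=0$, the only point of $K$ is good. Lemma V.4 shows that Step 2 below is always possible.

---

**Algorithm 1** Exact proximity operator of a sum

**Require:** $y$ and the operators $\operatorname{prox}_{g_r}$.

**Initialize:** In one round, compute $u_r^0=-\operatorname{prox}_{g_r}(0)$. Replace $g_r$ by $g_r-\langle u_r^0,\cdot\rangle$ and $y$ by $y-\sum_ru_r^0$. Then set $M=4N(1+\|y\|_1)/\eta^2$, $A=\mathbb R^N$ and $K=[-2N,2N]^N$.

1. While some free $a\in\mathcal A$ is narrow, apply $\mathrm{Fix}(a)$.
2. Choose a good point $w$.
3. If one of the $2N$ points $w\pm\eta Pe_i$ violates an inequality of (3), let $b$ be its index and do the following.
   - If $b$ is narrow, apply $\mathrm{Fix}(b)$.
   - If $b$ is wide, set $K\leftarrow\{v\in K:\langle b,v-w\rangle\le2N\eta\}$.
   - Go to Step 1.
4. In one round, compute $u_r=Mw-\operatorname{prox}_{g_r}(Mw)$ for every $r$.
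   - (a) If $\|u_r\|>\eta M$ for some $r$, set $c=Pu_r$.
   - (b) Otherwise, set $s=\sum_ru_r$ and $c=P(s-y)$.
5. If $c=0$, **return** the projection of $y-s$ onto $C(w)$. Otherwise set $K\leftarrow\{v\in K:\langle c,v-w\rangle\le0\}$ and go to Step 1.

**Ensure:** The output is $x^\star$.

---

The initialization leaves $x^\star$ unchanged. The new operators remain available, since $\operatorname{prox}_{g_r-\langle u,\cdot\rangle}(v)=\operatorname{prox}_{g_r}(v+u)$. We will see that $c=0$ can occur only in case (b).

The final projection is elementary. Coordinates where $w_i=0$ are set to zero. On the others, one flips signs, averages over the tie classes of $w$, and applies isotonic regression followed by clipping at zero, before restoring the signs. The composition of these last two operators is justified by [1, Proposition II.2].

### C. Minimum-Norm Base

**Corollary IV.3** *Let $F\colon2^\Omega\to\mathbb R$ be submodular, with $F(\emptyset)=0$. The minimum-norm point of $B(F)$ can be computed exactly and deterministically with $O(N\log N)$ runs of the greedy algorithm, hence with $O(N^2\log N)$ evaluations of $F$. The same bounds hold in expectation for an always-correct randomized algorithm with expected polynomial arithmetic cost.*

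*Proof.* Let $g$ be the Lovász extension of $F$. By Moreau's decomposition, the required point is $-\operatorname{prox}_g(0)$. The greedy algorithm returns some $s\in\partial g(w)$ with $N$ evaluations [12].

Run Algorithm 1 with $y=0$, omit the initial round, and replace Step 4 by $c=Ps$. The analysis of case (b) in Appendix V uses the oracle only through the relation $s\in\partial g(w)$, so it applies unchanged. ∎

For every $\tau\in\mathbb R$, the set $\{i:x^\star_i>\tau\}$ minimizes $F(S)+\tau|S|$ [12]. This entire parametric family is therefore solved within the number of subgradients that [7], [8] use for one member, up to a constant factor. By [11], the number of greedy runs is optimal up to a factor $O(\log N)$.

## V. Appendix – Proof of Theorem II.2

Throughout, $g_r$ and $y$ denote the data after initialization. The vector $u_r^0$ is a subgradient of the original $g_r$, so Lemma IV.1 gives $g_r\ge0$. Taking $v=0$ in (4), we obtain

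$$0\le g_r(w^\star)\le g(w^\star)\le\langle y,w^\star\rangle\le2N\|y\|_1\le\tfrac12\eta^2M. \tag{6}$$

### A. Correctness

Condition (G1) is not used in this subsection.

Suppose that (5) and (G2) hold. If $a\in\mathcal A$ is not free, then $\langle a,w\rangle=\langle a,w^\star\rangle$ is an integer. Hence every nonzero $\langle a,w\rangle$, $a\in\mathcal A$, exceeds $2\eta$ in magnitude, and $\langle a,w\rangle=0$ only when $a$ is not free. Since $\|a\|\le\sqrt2$, every $z$ with $\|z-w\|\le\eta$ satisfies

$$w\in C(z),\qquad\text{and } z \text{ lies in the cell of } w \text{ if } z\in A. \tag{7}$$

**Lemma V.1** *Suppose that (5) holds when Step 4 is reached. Then*

$$\langle c,w-w^\star\rangle\ge\delta\|c\|. \tag{8}$$

*In case (a), $c\neq0$. In case (b), $s\in\partial g(w)$.*

*Proof.* Put $z_r=w-u_r/M$, so that $Mz_r=\operatorname{prox}_{g_r}(Mw)$. Then $u_r\in\partial g_r(Mz_r)=\partial g_r(z_r)$.

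In case (a), Lemma IV.1 and (6) give

$$\langle u_r,w\rangle=g_r(z_r)+\frac{\|u_r\|^2}{M}>\eta\|u_r\|,\qquad \langle u_r,w^\star\rangle\le g_r(w^\star)<\frac\eta2\|u_r\|.$$

Both $w$ and $w^\star$ lie in $A$, so

$$\langle c,w-w^\star\rangle=\langle u_r,w-w^\star\rangle>\tfrac\eta2\|u_r\|.$$

Thus $c\ne0$, and (8) follows from $\|c\|\le\|u_r\|$ and $\delta\le\eta/2$.

In case (b), $\|z_r-w\|\le\eta$ for every $r$. By (7) and Lemma IV.1, $u_r\in\partial g_r(w)$, and hence $s\in\partial g(w)$.

The points $w\pm\eta Pe_i$ lie in the cell of $w$ by (7), and in $Z$ by Step 3. On that cell, $f=\langle s-y,\cdot\rangle$. Lemma IV.2 therefore gives

$$f(w^\star)\le f(w\pm\eta Pe_i)=f(w)\pm\eta c_i .$$

So $f(w)-f(w^\star)\ge\eta\|c\|_\infty\ge\delta\|c\|$. The subgradient inequality $f(w)-f(w^\star)\le\langle c,w-w^\star\rangle$ completes the proof. ∎

We can now verify the invariant (5). It holds initially and is preserved by $\mathrm{Fix}$. By (8), it is preserved by the cut in Step 5.

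In Step 3, the violating point lies in $A$, while $w^\star\in A\cap Z$. Hence $b$ is free and $\langle b,w\rangle>\langle b,w^\star\rangle-N\eta$. Every $v$ with $\|v-w^\star\|\le\delta$ then satisfies

$$\langle b,v-w\rangle<N\delta+N\eta\le2N\eta,$$

so this cut also preserves (5).

**Lemma V.2** *If Algorithm 1 stops, it returns $x^\star$.*

*Proof.* We are in case (b) with $c=0$, so the subgradient inequality gives $f(w)\le f(w^\star)$. Moreover $w\in Z$, as the midpoint of two points tested in Step 3. By (4), $w$ maximizes $\langle x^\star,\cdot\rangle$ over $Z$.

For $a\in\mathcal A$, the reflected point $w-2\langle a,w\rangle a/\|a\|^2$ also lies in $Z$. Therefore $\langle a,w\rangle\langle a,x^\star\rangle\ge0$. If $\langle a,w\rangle=0$, then $a$ is not free, so $\langle a,w^\star\rangle=0$ and hence $\langle a,x^\star\rangle=0$. These two facts show that $x^\star\in C(w)$.

On $C(w)$ we have $g=\langle s,\cdot\rangle$. Thus $x^\star$ minimizes $\frac12\|x-y\|^2+\langle s,x\rangle$ over $C(w)$, so it is the projection of $y-s$ onto this cone. ∎

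### B. Existence of Good Points

Volumes are taken in $A$, and a point has $0$-dimensional volume $1$.

**Lemma V.3** *Suppose that (5) holds and that $a$ is free.*

*(i) Every section of $K$ by a hyperplane $\langle a,\cdot\rangle=j$ has $(d-1)$-volume at most $(N/\delta)\operatorname{vol}K$.*

*(ii) If $a$ is wide, the part of $K$ where $\langle a,\cdot\rangle$ lies in a given interval of length $\tau$ has volume at most $4N\tau\operatorname{vol}K$.*

*Proof.* Let $\omega$ be the Euclidean width of $K$ in the direction $Pa/\|Pa\|$. Given a section, $K$ contains the two cones over it whose apexes maximize and minimize $\langle a,\cdot\rangle$. Their heights sum to $\omega$, so the section has volume at most $d\operatorname{vol}K/\omega$.

Part (i) follows from $\omega\ge2\delta$. In part (ii), the slab has thickness $\tau/\|Pa\|$, and $\omega\ge1/(4\|Pa\|)$. Integrating over its sections gives the bound. ∎

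We use the following form of Grünbaum's inequality, due to Bertsimas and Vempala [15]. Suppose that the uniform distribution on a convex body has mean $0$ and identity covariance. Then every half-space containing a point $w$ contains at least a fraction $1/e-\|w\|$ of the volume.

**Lemma V.4** *Suppose that $d\ge1$ and that every free $a\in\mathcal A$ is wide. The mean $w$ of $J=256N$ independent uniform points of $K$ is good with probability at least $1/2$.*

*Proof.* Choose affine coordinates in which the uniform distribution on $K$ has mean $0$ and identity covariance. In these coordinates, $\mathbb E\|w\|^2=d/J\le1/256$. So $\|w\|<1/8$ with probability at least $3/4$. This implies (G1), because $1/e-1/8>1/5$.

Return to the original coordinates, fix a free $a\in\mathcal A$, and condition on all samples but one, say $v$. The event $|\langle a,w\rangle|\le2\eta$ confines $\langle a,v\rangle$ to an interval of length $4\eta J$. By Lemma V.3(ii), its probability is at most $16N\eta J=1/(4N^2)$. A union bound over $\mathcal A$ shows that (G2) fails with probability at most $1/4$. ∎

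A good point can also be found deterministically. Compute the mean and covariance of $K$ by triangulation. The two conditions used in the proof define a nonempty open subset of $A$, so a search over finer and finer grids finds a point satisfying both. This requires no proximal call.

### C. Number of Rounds

By (G1), a cut in Step 5 removes at least $1/5$ of the volume of $K$. By (G1) and Lemma V.3(ii), a cut in Step 3 removes at least a fraction $1/5-8N^2\eta\ge1/10$. Every cut therefore lowers $\ln\operatorname{vol}K$ by at least $1/10$.

Initially, $\ln\operatorname{vol}K=N\ln(4N)$. There are at most $N$ applications of $\mathrm{Fix}$, and each raises this quantity by at most $\ln(N/\delta)$. By (5), $K$ always contains a $d$-dimensional cube of side $\delta/N$, so $\ln\operatorname{vol}K\ge-N\ln(N/\delta)$.

Since $N/\delta=2^{14}N^6$, the number of cuts is at most

$$10N\big(\ln(4N)+2\ln(N/\delta)\big)\le N(208+130\ln N). \tag{9}$$

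The algorithm therefore stops. Every round other than the first and the last produces a cut, which proves part (i).

For part (ii), note that $K$ is given by explicit inequalities. It contains a ball of $A$ of radius $\delta$ and has diameter at most $4N^{3/2}$. The ellipsoid method [16] finds an inscribed ball of radius $\delta/2$ and approximates widths well enough to declare vectors narrow or wide. Starting from the center of this ball, hit-and-run [17] samples $K$ within total variation distance $1/(10J)$ of the uniform distribution. Both methods use a number of operations polynomial in $N$ and in the number of inequalities.

In Step 2, take the mean of $J$ such samples, and redraw until (G2) holds. Conditionally on the past, each draw is good with probability at least $2/5$.

Correctness does not depend on (G1), and no cut increases the volume. So (9) still bounds the number of cuts made at good points. Each good draw leads to such a cut, to an application of $\mathrm{Fix}$, or to termination. The total number of draws is thus dominated by a sum of $O(N\log N)$ independent geometric variables with parameter $2/5$. This sum has mean $O(N\log N)$, and each of its fixed moments is polynomial in $N$. Part (ii) follows. ∎

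## VI. Appendix – Proof of Theorem II.3

We hide a minimizer in layers of rapidly decreasing weight, following an idea of Chakrabarty, Graur, Jiang and Sidford [18] for value queries. A proximal call to their function would uncover the minimizer at once. We therefore distribute the layers alternately between two summands, as is done for general convex functions in [19], and use a fixed cut function to keep both summands submodular.

### A. Construction

Let $L=\lfloor N/m\rfloor$. The functions will ignore surplus coordinates, so we may assume $N=mL$ with $L\ge1$. Partition $\Omega$ into layers $\Omega_1,\dots,\Omega_L$ of size $m$, and let $\ell(i)$ be the layer of $i$.

Choose independent uniform subsets $T_k\subset\Omega_k$ of size $m/2$, and put $T=\bigcup_kT_k$. A set $S$ *matches up to* $k$ if $S\cap\Omega_j=T_j$ for every $j\le k$. With $\alpha_k=(mN^2+1)^{L-k}$, define

$$\Phi(S)=\sum_{i\in S,\ j\notin S}\alpha_{\min\{\ell(i),\ell(j)\}},$$

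$$\psi_k(S)=\begin{cases}N^2\alpha_k\,\big|(S\cap\Omega_k)\,\triangle\, T_k\big|&\text{if $S$ matches up to $k-1$},\\ 0&\text{otherwise.}\end{cases}$$

For $r\in\{1,2\}$ and $0\le k\le L$, let

$$F_r^k=\Phi+\sum_{j\le k,\ j\equiv r\ (\mathrm{mod}\ 2)}\psi_j .$$

Let $g_r^k$ be the Lovász extension of $F_r^k-F_r^k(\emptyset)$. The hard instance is $g_r=g_r^L$.

**Lemma VI.1** *Every $F_r^k$ is submodular. The vector $x^\star=\operatorname{prox}_{g_1+g_2}(0)$ satisfies $\{i:x_i^\star>0\}=T$.*

*Proof.* Take distinct $i,j\notin S$, let $\ell=\min\{\ell(i),\ell(j)\}$, and consider

$$F(S\cup\{i\})+F(S\cup\{j\})-F(S)-F(S\cup\{i,j\}).$$

For $F=\Phi$, this equals $2\alpha_\ell$. For $F=\psi_q$ with $q\le\ell$, it is zero, because the matching condition does not involve $i$ or $j$ and the remaining factor is modular. For $F=\psi_q$ with $q>\ell$, it is at least $-2mN^2\alpha_q$. Since $mN^2\sum_{q>\ell}\alpha_q\le\alpha_\ell$, submodularity follows.

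Now let $S\ne T$, and let $k$ be the first layer on which they differ. For $\ell<k$, the two sets agree on $\Omega_\ell$. Each of them also separates every element of a later layer from exactly $m/2$ elements of $\Omega_\ell$. So the pairs meeting a layer before $k$ contribute equally to $\Phi(S)$ and $\Phi(T)$.

The other pairs contribute at most $N^2\alpha_k/4$ to $\Phi(T)$. All the $\psi_q$ are nonnegative and vanish at $T$, while $\psi_k(S)\ge N^2\alpha_k$. Consequently,

$$(F_1^L+F_2^L)(S)-(F_1^L+F_2^L)(T)\ge N^2\alpha_k/2>0 .$$

Thus $T$ is the unique minimizer of $F_1^L+F_2^L$. The set $\{i:x^\star_i>0\}$ is a minimizer [12], so it equals $T$. ∎

**Lemma VI.2** *Let $k\ge1$ and $x=\operatorname{prox}_{g_r^k}(v)$. If no level set $\{i:x_i\ge\tau\}$ matches up to $k$, then $x=\operatorname{prox}_{g_r}(v)$.*

*Proof.* For $j\ge2$, we have $\psi_j(\emptyset)=\psi_j(\Omega)=0$. The level-set formula for the Lovász extension [12] therefore gives

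$$g_r(z)-g_r^k(z)=\sum_{j>k,\ j\equiv r\ (\mathrm{mod}\ 2)}\ \int_{\mathbb R}\psi_j(\{i:z_i\ge\tau\})\,d\tau .$$

This function is nonnegative everywhere and vanishes at $x$. Adding it to the proximal objective does not change the minimizer. ∎

### B. Information Revealed by the Calls

Fix the random choices of the algorithm. Regard its $t$ rounds as $2t$ batches, each consisting of at most $p$ calls to one function. We answer the batches while exposing $T_1,T_2,\dots$ in order. Let $k$ be the number of sets exposed so far, initially $0$.

To answer a batch addressed to $g_r$, repeat the following *trial*.

1. Let $k'\in\{k+1,k+2\}$ have parity opposite to $r$. If $k'\ge L$, abort the whole simulation.
2. Expose the sets up to $T_{k'-1}$, and compute the answers for $g_r^{k'}=g_r^{k'-1}$.
3. Expose $T_{k'}$ and set $k=k'$. If no level set of these answers matches up to $k'$, return them. Otherwise start another trial.

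By Lemma VI.2, the returned answers are the true ones.

The answers computed in a trial are determined before $T_{k'}$ is exposed. The level sets of one answer are nested, so at most one subset of size $m/2$ occurs among their intersections with $\Omega_{k'}$. Conditionally on the past, another trial is therefore needed with probability at most $p/\binom m{m/2}\le1/6$.

The expected total number of trials, including an aborted one, is thus at most $2t\cdot6/5$. Aborting requires at least $L/2$ trials. By Markov's inequality, it has probability at most $24t/(5L)$.

The simulation never examines $T_L$. By Lemma VI.1, a correct output determines $T_L$. So the probability of a correct output without an abort is at most $1/\binom m{m/2}\le1/6$. Averaging over the random choices of the algorithm, we obtain

$$\frac23\le\frac{24t}{5L}+\frac16 ,$$

and hence $t\ge5L/48\ge L/10$. ∎
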